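# The Price of Agnosticism in Federated Learning with Class Imbalance: A Sharp Client Threshold for Dirichlet Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2022) proposed to repair class imbalance in Federated Learning (FL) by constraining client losses, without estimating who holds which class. We determine how far this idea can go when the clients' label distributions are independent Dirichlet draws with known total concentration $\beta$, and the rarest class has frequency $p$. Call a learner *agnostic* if it selects a model using only the exact client losses of the candidate models. For fixed $R>1$, we show that

$$N=\exp\Big((1+o(1))\,\frac{\log\beta\cdot\log(1/p)}{\operatorname{arccosh}(2R-1)}\Big)$$

clients are necessary and sufficient to guarantee, for every model class, a worst-class loss within a factor $R$ of the best. This holds as $\beta\to\infty$ and $p\to0$, provided that $\log\log(1/p)=o(\log\beta)$ and the largest class frequency is $o(1/\log(1/p))$. In the same regime, the formulation of Shen et al. can fail with $e^{\Omega(\beta)}$ clients, whatever its tolerance. For model classes of bounded size and a range of polynomial client counts, we also find the optimal factor up to constants.

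## 1 Introduction

A model with a small average loss may still serve a rare class badly. In FL this is hard to notice, because the server is not supposed to know the clients' labels. Shen et al. (2022) observed that heterogeneity can help. If clients hold the classes in different proportions, then unequal class losses produce unequal client losses. Their method, CLIMB, therefore keeps every client's loss from exceeding the average by more than a tolerance.

Their theorems concern the solution of this constrained problem. They derive its link to class losses for a two-class example and support it more broadly by experiments, including experiments on Dirichlet partitions. This leaves two questions. How well does their constraint protect a rare class on such partitions? And how well could *any* use of the client losses protect it?

As a running example, take $C-1$ majority classes with a fixed Dirichlet parameter $a$, and one minority class with parameter $a/\rho$. The imbalance ratio $\rho\ge1$ is at most polynomial in $C$, and $C\to\infty$. We compare the worst-class loss of the selected model with that of the best candidate.

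**Contribution.** All results assume exact client losses and a Dirichlet partition. The positive results also need the total concentration and a lower bound on the class frequencies.

1. **A lower bound for all agnostic learners.** In the running example, a fixed factor $R$ requires $(\rho C)^{(1-o(1))\log C/\operatorname{arccosh}(2R-1)}$ clients. This holds even with two candidate models and a known minority class.
2. **A matching formulation.** A score computed from power sums of client losses attains this threshold for all model classes, including the constant in the exponent. We do not claim that the score can be minimized efficiently.
3. **Optimal factors with polynomially many clients.** For fixed $\rho$, a bounded number of models, and $N=C^s$ with a fixed integer $s\ge1$, the optimal factor is $\Theta(C^{1/(s+2)})$. The factor of CLIMB's formulation is $\Omega(\sqrt{C/\log C})$ for every such $s$.

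## 2 Related Works

**Balancing Client Losses.** Mohri et al. (2019) minimize the largest client loss. Krueger et al. (2021) use negative weights and variance penalties to extrapolate beyond the observed distributions, and the Lagrangian of Shen et al. (2022) also allows negative weights. Papadaki et al. (2022) show that client-level minimax fairness gives group-level minimax fairness when a mixture of clients realizes the minimax group weights. Methods that inspect class-wise gradients with auxiliary data (Wang et al., 2021) use more than client losses and are outside our model.

**Recovering Hidden Coefficients.** A client loss under the partition of Hsu et al. (2019) is a Dirichlet mean. The Markov–Krein identity (Cifarelli & Regazzini, 1990) converts its moments into weighted power sums of the class losses. Such conversions are used in topic and admixture models (Anandkumar et al., 2012; Do et al., 2025; arXiv:2612.41741).

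The closest statistical work is Chen et al. (2020). They estimate the largest coefficients of a linear form from the cumulants of its values, and prove lower bounds when the inputs have small cumulants. Their guarantees concern coefficients carrying a constant fraction of the Euclidean norm. In our hard instances the minority class carries a vanishing fraction.

**Polynomial Methods.** Pairing a Chebyshev estimator with a moment-matching lower bound is an established method (see Wu & Yang, 2019). Moving quadrature nodes by a topological argument, with their weights held fixed, is an idea from design theory (Bondarenko et al., 2013; Kane, 2015). We use both.

**Comparison with Previous Works.** We know of no earlier matching bounds on the number of clients needed for agnostic class balancing. Two estimates make them possible. One bounds the error of the empirical Markov–Krein transform at all orders at once. The other compares Dirichlet means whose class losses have equal low moments. Both charge a factor of about $\beta$ clients per moment.

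## 3 Class Balancing from Client Losses

Let $\pi$ be a positive probability vector on $C$ classes. Write $p=\min_c\pi_c=\pi_1$ and $\pi_{\max}=\max_c\pi_c$.

An *instance* consists of models indexed by $\theta\in\Theta$, a nonnegative loss, and class-conditional input distributions shared by all clients. Let $g_c(\theta)<\infty$ be the expected loss on class $c$. If client $i$ has label distribution $P_i$, then its loss and the worst-class loss are

$$f_i(\theta)=\langle P_i,g(\theta)\rangle,\qquad W(\theta)=\max_c g_c(\theta).$$

We assume that $W$ attains its minimum.

**Assumption 3.1 (Dirichlet Partition).** *After the instance is fixed, $P_1,\dots,P_N$ are drawn independently from $\mathrm{Dir}(\beta\pi)$, where $\beta\ge2$.*

An *agnostic learner* is a possibly randomized rule that maps the table $(f_i(\theta))_{i\le N,\,\theta\in\Theta}$ to some $\hat\theta\in\Theta$. It may know $\beta$, $\pi$, the loss and the models. It has *ratio $R$* on a family of instances if, on each of them, $W(\hat\theta)\le R\min_\theta W(\theta)$ with probability at least $2/3$.

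**Motivating Example.** Suppose all class losses lie in $[0,1]$, except that the minority class may have loss $R$. The moments $m_j=\sum_c\pi_cg_c^j$ expose the exception once $j$ is of order $\log(1/p)$. Heuristically, a unit change in $m_j$ changes the $j$th standardized cumulant of a client loss by about $\beta^{1-j/2}$. Detecting this change takes about $\beta^{j-2}$ clients, which suggests that $\log N$ is of order $\log\beta\cdot\log(1/p)$.

### 3.1 The Constrained FL Formulation

With $\bar f=\frac1N\sum_if_i$, Shen et al. solve

$$\min_{\theta\in\Theta}\bar f(\theta)\quad\text{s.t.}\quad f_i(\theta)-\bar f(\theta)\le\epsilon\ \text{ for all }i.\tag{CFL}$$

Call a learner *monotone* if it never selects a model that is strictly worse than another on every client. Minimizing the largest client loss is monotone, and so is minimizing any convex combination of client losses.

Throughout, $K$ is a sufficiently large universal constant and Assumption 3.1 is in force.

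**Theorem 3.1 (Existing Formulations).** *Let $\pi_{\max}\le1/3$ and $K\le N\le e^{\beta/K}$. Put $V=\min\{1/p,\ \beta/\log N\}$. Each statement below holds with probability at least $0.9$ on some cross-entropy instance with $\Theta=\{0,1\}$ and $W(0)=1$.*

1. *$W(1)=V/K$, and every monotone learner selects model $1$.*
2. *$W(1)=\sqrt V/K$, and model $1$ is the unique solution of (CFL) for every $\epsilon$ at which (CFL) is feasible.*

Thus, when $1/p>(KR)^2$, (CFL) does not have ratio $R\geq1$ for any $K\le N<e^{\beta/(KR)^2}$. This is so even if $\epsilon$ is chosen in hindsight.

### 3.2 Algorithm Construction

Let $T_k$ be the Chebyshev polynomial of degree $k$, and put $t_k(x)=T_k(2x-1)$. Then $|t_k|\le1$ on $[0,1]$. For $x\ge1$ we have $t_k(x)=\cosh(k\operatorname{arccosh}(2x-1))$, so $t_k$ is increasing there and

$$x\,t_{k-1}(x)\le t_k(x),\qquad x^k\le t_k(x)\le(4x-2)^k.\tag{1}$$

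Given the losses $f_1,\dots,f_n$ of one model on $n$ clients, define $\hat m_0=1$ and $\hat m_1,\hat m_2,\dots$ by the formal power series identity

$$\beta\sum_{j\ge1}\frac{\hat m_jz^j}{j}=\log\Big(\frac1n\sum_{i=1}^n(1-zf_i)^{-\beta}\Big).\tag{2}$$

Each $\hat m_j$ is a homogeneous polynomial of degree $j$ in the losses. Let $\hat L$ be the linear functional on polynomials in $x$ with $\hat L(x^j)=\hat m_j$.

> **Algorithm 1: Agnostic worst-class score**
>
> **Input:** a model $\theta$; parameters $\beta,p,R,k$; an odd number $B$ of disjoint groups of $n$ clients.
>
> 1. In each group, compute $\hat m_1,\dots,\hat m_k$ from (2).
> 2. In each group, let $\Psi$ be the infimum of the $\tau>0$ that pass the test
> $$\hat m_2\le2\tau^2\quad\text{and}\quad\hat L\big(t_k(x/\tau)\big)\le\tfrac12\,p\,t_k(R).\tag{3}$$
>
> **Output:** $\Phi(\theta)$, the median of the $B$ values of $\Psi$.

**Remark 3.1.** The score needs only the sums $\sum_if_i^j$ for $j\le k$ in each group. It does not need the identity of the minority class, and $p$ may be replaced by any positive lower bound on the class frequencies.

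### 3.3 Theoretical Guarantees

**Theorem 3.2 (Lower Bound).** *Let $R>1$ and let $k\ge2$ be an integer. Suppose that*

$$\text{(a) }\ \pi_{\max}\le\frac1{16k},\qquad\text{(b) }\ p\,t_{k-1}(R)\le\frac1{(8k)^4},\qquad\text{(c) }\ KR\log(\beta N)\le\sqrt\beta,$$

$$\text{(d) }\ N\le(Kk)^{-2k}\,\frac{\beta^{k-2}}{(1+pR^k)^2}.$$

*Then there are two cross-entropy instances $b\in\{0,1\}$ with the same two models, such that $W(b)=1$ and $W(1-b)=R$ in instance $b$, and the laws of the two loss tables are within total variation distance $0.1$. In particular, no agnostic learner has ratio less than $R$ on this pair.*

**Theorem 3.3 (Upper Bound).** *Let $1<R\le\sqrt\beta$, and let $k\ge2$ satisfy $p\,t_k(R)\ge4$. Suppose that*

$$n\ge K^k\Big(1+\frac{\beta^{k-2}}{(pR^k)^2}\Big),\qquad B\ge K\min\{\log(2|\Theta|),\ C\log(kC)\}.$$

*Then on every instance, with probability at least $0.9$,*

$$W(\theta)/R\le\Phi(\theta)\le W(\theta)\quad\text{for all }\theta\in\Theta.$$

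Minimizing $\Phi$ therefore has ratio $R$. The score can also replace the constraint in (CFL). The condition $\Phi(\theta)\le\tau$ admits every model with worst-class loss at most $\tau$, and excludes every model with worst-class loss above $R\tau$.

Theorem 3.2 is a worst case over model classes. For some classes, the whole table reveals the label proportions, for example through the losses of constant predictors. A constraint such as that of (CFL), however, judges each model by its own client losses. For such constraints the obstruction persists when all predictors are allowed.

**Corollary 3.1 (Unrestricted Predictors).** *Assume the hypotheses of Theorem 3.2, together with $R\ge2$ and $\max\{\pi_{\max},pR\}\le1/(22\log C)$. For every $0<\tau\le1/R$, there are two choices of class-conditional distributions whose cross-entropy Bayes predictors under the prior $\pi$ satisfy the following.*

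1. *The first has worst-class loss $\tau$.*
2. *The second has worst-class loss $R\tau$, although another predictor achieves at most $(2+\log R)\tau$.*
3. *For every measurable $S\subseteq\mathbb R^N$, their probabilities of satisfying $(f_1,\dots,f_N)\in S$ differ by at most $0.1$.*

So a constraint that usually admits the balanced optimum also usually admits the unbalanced one. All proofs are in the appendix.

## 4 The Number of Clients

**Theorem 4.1 (Sharp Threshold).** *Fix $R>1$ and $\eta\in(0,1)$. Let $\beta\to\infty$ and $p\to0$, with $\log\log(1/p)=o(\log\beta)$ and $\pi_{\max}\log(1/p)\to0$. Define*

$$\log N^*=\frac{\log\beta\cdot\log(1/p)}{\operatorname{arccosh}(2R-1)}.$$

*Eventually, both of the following hold.*

1. *If $N\ge(N^*)^{1+\eta}$, some agnostic learner has ratio $R$ on all instances.*
2. *If $N\le(N^*)^{1-\eta}$, none has ratio $R$ even on two-model cross-entropy instances.*

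**Theorem 4.2 (Polynomially Many Clients).** *Fix $\kappa>0$, $s>\max\{0,2\kappa-2\}$ and $J\ge2$. Let $\beta\to\infty$, with $p=\Theta(\beta^{-\kappa})$, $\pi_{\max}\to0$ and $N=\Theta(\beta^s)$. On instances with at most $J$ models, the optimal ratio of an agnostic learner is $\Theta(\beta^{\psi})$, where*

$$\psi=\min_{j\in\{2,3,\dots\}}\frac{\kappa+\frac12(j-2-s)_+}{j}.$$

*The same upper bound holds for arbitrary model classes with $O(C\log C)$ times as many clients.*

### 4.1 Results Summary

In the running example, $\beta=\Theta(C)$ and $p=\Theta(1/(\rho C))$. Table 1 gives the ratios for fixed $\rho$ and a bounded number of models.

| Clients | Monotone learners | (CFL), any tolerance | Best agnostic learner |
|---|---|---|---|
| $C$ to $C^{4/3}$ | $\Omega(C/\log C)$ | $\Omega(\sqrt{C/\log C})$ | $\Theta(C^{1/3})$ |
| $C^2$ to $C^{5/2}$ | $\Omega(C/\log C)$ | $\Omega(\sqrt{C/\log C})$ | $\Theta(C^{1/4})$ |
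| $C^s$, fixed integer $s\ge1$ | $\Omega(C/\log C)$ | $\Omega(\sqrt{C/\log C})$ | $\Theta(C^{1/(s+2)})$ |
| $C^{u\log C}$, fixed $u>0$ | $\Omega(C/\log^2C)$ | $\Omega(\sqrt C/\log C)$ | $\cosh^2\frac1{2u}+o(1)$ |

Table 1: Worst-case ratios. The last row also holds for arbitrary model classes.

The optimal exponent has plateaus. On a plateau, one moment is already estimated well enough, while the next is still too noisy to help.

## Conclusion

On Dirichlet partitions, client losses carry much more information about a rare class than (CFL) uses. In the regime of Theorem 4.1, a different score reduces the number of clients from exponential to quasi-polynomial when $1/p$ is polynomial in $\beta$. No agnostic learner improves the leading constant in $\log N$.

The results are asymptotic and worst-case, so they do not conflict with the ten-class experiments of Shen et al. The upper bound relies on the Dirichlet law, a known $\beta$ and population losses. We have not determined whether the factor $C\log C$ in Theorem 4.2 is needed for large model classes.

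## A Proofs

We use two standard constructions.

**Gamma representation.** Let $G_c\sim\mathrm{Gamma}(\beta\pi_c,1)$ be independent, with sum $G_+$. Then $G/G_+\sim\mathrm{Dir}(\beta\pi)$, and it is independent of $G_+\sim\mathrm{Gamma}(\beta,1)$.

**Realizing two loss vectors.** Any $g(0),g(1)\in\mathbb R_+^C$ arise from the cross-entropy loss of two fixed models. On input $(c,a_0,a_1)$, model $\theta$ gives probability $e^{-a_\theta}$ to label $c$ and spreads the rest evenly. Class $c$ has input $(c,g_c(0),g_c(1))$. Appending an independent uniform coordinate makes the input distributions non-atomic.

Below, $K_1,K_2,K_3$ and $c_1$ are positive universal constants that do not depend on $K$.

### A.1 Proof of Theorem 3.1

Put $r=(\log N)/\beta$. Then $r\le1/K$ and $p,r\le1/V\le1$.

A $\mathrm{Gamma}(a,1)$ variable lies within $\sqrt{2at}+t$ of $a$ with probability at least $1-2e^{-t}$ (Boucheron et al., 2013, Section 2.4). Apply this to $G_1$ and $G_+$ for every client, with $t=\log(80N)$. With probability at least $0.95$, every client has $G_+\ge\beta/2$ and

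$$|P_{i1}-p|\le6\sqrt{pt/\beta}+4t/\beta\le K_1\sqrt{r/V},\qquad P_{i1}\le(1+K_1)/V.\tag{4}$$

**Part 1.** Take $g(0)=(1,\dots,1)$ and $g(1)=(V/K)e_1$. By (4), $f_i(1)<1=f_i(0)$ for all $i$.

**Part 2.** Choose a set of classes of total mass $\mu\in[1/3,2/3]$ and let $g(0)$ be its indicator. Let $g(1)=(\sqrt V/K)e_1$. By (4),

$$\bar f(1)<1/4,\qquad\max_if_i(1)-\bar f(1)\le2K_1\sqrt r/K.$$

The losses $f_i(0)$ have law $\mathrm{Beta}(\beta\mu,\beta(1-\mu))$, and $\beta\ge144$ for large $K$. By Stirling's formula, the density at $\mu$ is at least a constant times $\sqrt\beta$. The log-density has derivative at most $3/2$ in absolute value at $\mu$, and second derivative at least $-45\beta$ on $[1/3,5/6]$. Integrating over $[\mu+d,\ \mu+d+\beta^{-1/2}]$ gives

$$\Pr(f_i(0)\ge\mu+d)\ge c_1e^{-K_2\beta d^2}\qquad(0\le d\le1/12).$$

Take $d=\sqrt{r/(2K_2)}$. Then $\max_if_i(0)\ge\mu+d$, except with probability at most $e^{-c_1\sqrt N}$. By Chebyshev's inequality, $|\bar f(0)-\mu|\le d/2$, except with probability at most $2K_2/(N\log N)$. Hence, with probability at least $0.95$,

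$$\bar f(0)>1/4,\qquad\max_if_i(0)-\bar f(0)\ge d/2>2K_1\sqrt r/K.$$

On both events, model $1$ has the smaller objective and is feasible whenever model $0$ is. ∎

### A.2 Proof of Theorem 3.2

We first hide the minority class from the low moments by slightly changing the losses of other classes.

**Lemma A.1 (Moment Matching with Fixed Weights).** *Let $w_1,\dots,w_m\ge w>0$ have sum at most $1$, and let $x_1,\dots,x_m$ be the roots of $t_m$. If $R\ge1$ and $p\,t_m(R)\le w^2/(16m^2)$, then there are $x_1',\dots,x_m'\in[0,1]$ such that*

$$p\,q(0)+\sum_lw_lq(x_l')=p\,q(R)+\sum_lw_lq(x_l)\tag{5}$$

*for every polynomial $q$ of degree at most $m$.*

*Proof.* The Lagrange basis at these roots is

$$\ell_l(x)=\frac1m\Big(1+2\sum_{j=1}^{m-1}t_j(x_l)t_j(x)\Big).$$

Thus $|\ell_l|\le2$ on $[0,1]$ and $|\ell_l|\le2t_{m-1}(R)$ on $[0,R]$. Markov's polynomial inequality gives $|\ell_l'|\le4m^2$ and $|t_m'|\le2m^2$ on $[0,1]$. Since $|t_m|=1$ at both endpoints, each root is at distance at least $1/(2m^2)$ from them.

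Put $d=w/(4m^2)$ and $y_l=p\int_0^R\ell_l$. By (1), $|y_l|\le2p\,t_m(R)\le wd/2$. We seek $x_l'=x_l+\delta_l$ with $\delta\in[-d,d]^m$, so that all these points lie in $[0,1]$.

The derivative $q'$ is a linear combination of the $\ell_l$. Hence (5) follows from the equations

$$\sum_rw_r\int_{x_r}^{x_r+\delta_r}\ell_l=y_l\qquad(l=1,\dots,m).$$

The left side is $w_l\delta_l+E_l(\delta)$, where $E_l$ is continuous and $|E_l|\le2m^2d^2=wd/2$. So the map $\delta\mapsto\big((y_l-E_l(\delta))/w_l\big)_l$ sends $[-d,d]^m$ into itself. Brouwer's theorem gives a fixed point, which solves the equations. ∎

**The instances.** Put $m=k-1$ and $w=1/(16m)$. By (a), we can greedily partition the classes other than class $1$ into:

- blocks $I_1,\dots,I_m$ and $\tilde I_1,\dots,\tilde I_m$, each of mass in $[w,2w]$;
- blocks $O_1$ and $O_2$, each of mass in $[1/8,3/16]$;
- a remainder $O_3$, whose mass is at least $5/16$.

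By (b), Lemma A.1 applies to the masses of the $I_l$, giving points $x_l'$. It also applies to the masses of the $\tilde I_l$, giving points $\tilde x_l'$. Define $(g_c(0),g_c(1))$ as follows.

| Classes | Instance 0 | Instance 1 |
|---|---|---|
| class $1$ | $(0,R)$ | $(R,0)$ |
| $I_l$ | $(x_l',0)$ | $(x_l,0)$ |
| $\tilde I_l$ | $(0,x_l)$ | $(0,\tilde x_l')$ |
| $O_1,\ O_2,\ O_3$ | $(1,0),\ (0,1),\ (0,0)$ | $(1,0),\ (0,1),\ (0,0)$ |

The worst-class losses are as claimed. For a bivariate polynomial $q$ of degree less than $k$, apply (5) to $q(\cdot,0)$ and to $q(0,\cdot)$. This shows that $\sum_c\pi_cq(g_c(0),g_c(1))$ is the same in both instances.

Let $z_c=(g_c(0),\ g_c(1),\ 1-g_c(0)-g_c(1))$ and $X=\sum_cG_cz_c\in\mathbb R^3$. A client's two losses have the law of $(X_1,X_2)/(X_1+X_2+X_3)$. It therefore suffices to compare $N$ independent copies of $X$ in the two instances.

In instance $b$, set

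$$\alpha_b=\sum_c\pi_c\delta_{z_c}-\tfrac18(\delta_{e_1}+\delta_{e_2}+\delta_{e_3}).$$

These measures are nonnegative, because of the blocks $O_l$, and they agree on polynomials of degree less than $k$. They are supported in $\|z\|_\infty\le R$, and

$$\int\|z\|_\infty^k\,d\alpha_b\le M:=1+pR^k.$$

**Step 1: truncation.** Put $A=\beta/8$ and $U=\sqrt A/(2R)$. By (c), $A\ge64$ and $U\ge1$. Let $\Gamma\in\mathbb R^3$ have independent $\mathrm{Gamma}(A,1)$ coordinates and density $\gamma$. We will use

$$\mathbb Ee^{t(\Gamma_l-A)}\le e^{At^2}\qquad(|t|\le1/2).\tag{6}$$

The law $\mathrm{Gamma}(a,1)$ has Lévy measure $au^{-1}e^{-u}du$ and no drift. Hence $X$ has the law of $\Gamma+\sum uz$, where the sum runs over an independent Poisson process with intensity $\beta\,\alpha_b(dz)\,u^{-1}e^{-u}du$.

Keep only the points with $e^{-U}\le u\le U$. A point with $u>U$ occurs with probability at most $\beta e^{-U}$. The points with $u<e^{-U}$ have a sum of expected $\ell_1$ norm at most $3R\beta e^{-U}$.

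Translating $\Gamma$ by $y$ changes its law by at most $\|y\|_1$ in total variation, since each coordinate has a unimodal density bounded by $1$. So the truncation costs at most $4R\beta e^{-U}$ per client in each instance.

The truncated sum is compound Poisson. Let $\Lambda_b$ be the intensity of its jumps $y=uz$. The measures $\Lambda_0$ and $\Lambda_1$ agree on polynomials of degree less than $k$. Their common mass $\lambda$ is at most $2\beta U$. They are supported in $\|y\|_\infty\le\sqrt A/2$, and

$$\int\|y\|_\infty^k\,d\Lambda_b\le\beta M(k-1)!.\tag{7}$$

**Step 2: the effect of one jump.** Define

$$D(x)=\int\gamma(x-y)\,(\Lambda_1-\Lambda_0)(dy),\qquad\mathcal Q=[A/2,\,3A/2]^3.$$

Then $\int D=0$. By (6), $\Pr(|\Gamma_l-A|\ge A/4)\le2e^{-A/64}$. Since $\sqrt A/2\le A/4$, it follows that

$$\int_{\mathcal Q^c}|D|\le24\beta Ue^{-A/64}.\tag{8}$$

For $x\in\mathcal Q$, the ratio $\gamma(x-y)/\gamma(x)$ extends analytically to complex $y$ with $\|y\|_\infty\le\sqrt A$, as

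$$r_x(y)=\prod_{l=1}^3(1-y_l/x_l)^{A-1}e^{y_l}.$$

Here $|y_l/x_l|\le2/\sqrt A\le1/4$. Using $|\log(1-t)+t|\le|t|^2$ for $|t|\le1/2$, we get

$$\big|(A-1)\log(1-y_l/x_l)+y_l\big|\le5+2|x_l-A|/\sqrt A.$$

Thus $|r_x(y)|\le H(x):=\exp\big(15+2\sum_l|x_l-A|/\sqrt A\big)$. By (6) with $t=\pm4/\sqrt A$, $\mathbb EH(\Gamma)^2$ is bounded by a universal constant.

Apply Cauchy's estimate to $\zeta\mapsto r_x(\zeta y)$. It bounds the homogeneous Taylor term of degree $j$ by $H(x)(\|y\|_\infty/\sqrt A)^j$. The terms with $j<k$ integrate to zero against $\Lambda_1-\Lambda_0$. On the supports of these measures, the remaining terms sum to at most $2H(x)(\|y\|_\infty/\sqrt A)^k$ in absolute value.

By (7), $|D|\le4\gamma H\beta M(k-1)!\,A^{-k/2}$ on $\mathcal Q$. Therefore

$$\sigma^2:=\int_{\mathcal Q}\frac{D^2}{\gamma}\le(K_3k)^{2k}\beta^{2-k}M^2.\tag{9}$$

**Step 3: interpolation.** For $t\in[0,1]$, let

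$$\Lambda_t=(1-t)\Lambda_0+t\Lambda_1,\qquad\nu_t=e^{-\lambda}\sum_{j\ge0}\frac{\Lambda_t^{*j}}{j!},\qquad q_t=\gamma*\nu_t.$$

Then $q_0$ and $q_1$ are the truncated densities. Termwise differentiation in $L^1$ gives $\dot q_t=D*\nu_t$.

Put $h=(D/\gamma)\mathbf 1_{\mathcal Q}-\int_{\mathcal Q}D$. Then $\mathbb Eh(\Gamma)=0$ and $\mathbb Eh(\Gamma)^2\le\sigma^2$. Since $\int D=0$, we also have $\|D-h\gamma\|_1\le2\int_{\mathcal Q^c}|D|$.

Let $\chi:\mathbb R^{3N}\to[0,1]$ be measurable, and let $\Gamma^i\sim\gamma$ and $Z^i\sim\nu_t$ all be independent. The product rule gives

$$\Big|\frac d{dt}\int\chi\,q_t^{\otimes N}\Big|\le\Big|\mathbb E\Big[\chi\big((\Gamma^i+Z^i)_{i\le N}\big)\sum_ih(\Gamma^i)\Big]\Big|+N\|D-h\gamma\|_1.$$

The first term is at most $\sqrt N\sigma$ by Cauchy–Schwarz. Integrate over $t$, use (8), and add the truncation errors. The total variation distance between the tables is at most

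$$\sqrt N\sigma+48N\beta Ue^{-A/64}+8NR\beta e^{-U}.$$

By (9) and (d), the first term is at most $(K_3/K)^k$. By (c), both $U$ and $A/64$ are at least $(K/6)\log(\beta N)$ for large $K$, and $U,R\le\sqrt\beta$. So the other two terms total at most $56N\beta^{3/2}(\beta N)^{-K/6}$. Since $\beta N\ge2$, the sum is at most $0.1$ for large $K$.

A learner with ratio less than $R$ must select model $b$ in instance $b$ with probability at least $2/3$, for both $b$. This would force a total variation distance of at least $1/3$. ∎

### A.3 Proof of Theorem 3.3

Fix $g\in\mathbb R_+^C$. Write $W=\max_cg_c$, $m_j=\sum_c\pi_cg_c^j$ and $v=\max\{W,\sqrt{\beta m_2}\}$.

**Lemma A.2 (Estimating All Moments).** *For every $n\ge1$, with probability at least $14/15$,*

$$|\hat m_j-m_j|\le\frac{(19v)^j}{\beta\sqrt n}\qquad\text{for all }j\ge1.\tag{10}$$

*Proof.* The case $v=0$ is trivial. Put $b=m_1$, $\mu_j=\sum_c\pi_c(g_c-b)^j$ and $\hat\mu_j=\hat L((x-b)^j)$.

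Compute $\mathbb E\exp(z\sum_cG_c(g_c-b))$ for small $z$ in two ways, using the Gamma representation. This gives the Markov–Krein identity

$$F(z):=\mathbb E(1-z(f_1-b))^{-\beta}=\prod_c(1-z(g_c-b))^{-\beta\pi_c}=\exp\Big(\beta\sum_{j\ge1}\frac{\mu_jz^j}j\Big).$$

Let $\hat F(z)=\frac1n\sum_i(1-z(f_i-b))^{-\beta}$. The left side of (2) is $-\beta\hat L(\log(1-zx))$, with $\hat L$ applied to each coefficient. Substitute $z/(1+bz)$ for $z$ in (2), and subtract $\beta\log(1+bz)$ from both sides. We obtain

$$\log\hat F(z)=\beta\sum_{j\ge1}\hat\mu_jz^j/j.$$

For power series, write $S\ll S'$ if each coefficient of $S$ is bounded in absolute value by the corresponding coefficient of $S'$. We have $\mu_1=0$, and $\beta|\mu_j|\le\beta m_2W^{j-2}\le v^j$ for $j\ge2$. Hence both $F$ and $1/F$ are $\ll(1-vz)^{-1}$.

Put $a_j=\beta(\beta+1)\cdots(\beta+j-1)/j!$. The $j$th coefficient of $F$ is $F_j=a_j\mathbb E(f_1-b)^j$, and $\hat F_j$ is an unbiased estimate of it. Since $a_j^2/a_{2j}\le\binom{2j}j\le4^j$,

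$$\operatorname{Var}\hat F_j\le\frac{a_j^2}{n\,a_{2j}}F_{2j}\le\frac{(2v)^{2j}}n.$$

By Chebyshev's inequality, $|\hat F_j-F_j|\le(8v)^j/\sqrt n$ for all $j\ge1$, except with probability at most $\sum_{j\ge1}16^{-j}=1/15$.

On this event, put $y=9vz$. Since $\sum_{l=1}^j8^l\le9^j$,

$$\frac{\hat F}F-1\ll\frac1{\sqrt n}\,\frac y{1-y}.$$

Expanding the logarithm gives

$$\log\frac{\hat F}F\ll\frac1{\sqrt n}\sum_{r\ge1}\frac1r\Big(\frac y{1-y}\Big)^r=\frac1{\sqrt n}\log\frac{1-y}{1-2y}\ll\frac1{\sqrt n}\sum_{j\ge1}\frac{(18vz)^j}j.$$

Thus $|\hat\mu_j-\mu_j|\le(18v)^j/(\beta\sqrt n)$. Expanding $x^j=((x-b)+b)^j$ and using $0\le b\le v$ proves (10). ∎

**Lemma A.3 (One Group).** *Under the hypotheses of Theorem 3.3, if (10) holds for all $j\le k$, then $W/R\le\Psi\le W$.*

*Proof.* We show that every positive $\tau\ge W$ passes (3) and every positive $\tau\le W/R$ fails it. Condition (10) is invariant under scaling $g$, so we may take $\tau=1$. For large $K$, the hypothesis on $n$ gives

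$$\sqrt n\ge1000,\qquad\frac{(156\sqrt\beta)^k}{\beta\sqrt n}\le\frac{pR^k}8.\tag{11}$$

The roots of $t_k$ are positive, so its coefficients $d_j$ alternate in sign. Therefore $\sum_j|d_j|y^j=|t_k(-y)|=t_k(1+y)\le(4y+2)^k$ for $y\ge0$. By (10), for any $\bar v\ge\max\{v,1\}$,

$$\Big|\hat L(t_k)-\sum_c\pi_ct_k(g_c)\Big|\le\frac{(78\bar v)^k}{\beta\sqrt n}.\tag{12}$$

Write $Q=p\,t_k(R)$, so that $Q\ge\max\{4,pR^k\}$.

*Case $W\le1$.* Here $v\le\sqrt\beta$, so $\hat m_2\le1+361/\sqrt n\le2$. By (11) and (12), $\hat L(t_k)\le1+Q/8<Q/2$. The test is passed.

*Case $W\ge R$.* If $m_2\ge4$ and $v=\sqrt{\beta m_2}$, then $\hat m_2\ge m_2(1-361/\sqrt n)>2$, and the test is failed.

Otherwise $v\le\max\{W,2\sqrt\beta\}\le2\sqrt\beta\,W/R$, using $R\le\sqrt\beta$. The error in (12) is then at most $pW^k/8$. Put $Q'=p\,t_k(W)\ge\max\{Q,pW^k\}$. A class with loss $W$ has mass at least $p$, and $t_k\ge-1$ on $[0,\infty)$. Hence

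$$\hat L(t_k)\ge Q'-1-Q'/8\ge5Q'/8>Q/2,$$

and the test is failed. ∎

**Proof of the theorem.** Call a group *bad for $g$* if (10) fails for some $j\le k$. By Lemma A.3, it suffices that fewer than half the groups are bad for each $g(\theta)$.

For finite $\Theta$, Lemma A.2 and Hoeffding's inequality bound the failure probability by $|\Theta|e^{-B/3}$. This handles $B\ge K\log(2|\Theta|)$.

For arbitrary $\Theta$, we use two published facts.

- A family of sets with $C$ real parameters, defined by a fixed Boolean formula in $r$ polynomial inequalities of degree at most $d$, has VC dimension at most $2C\log_2(8edr)$ (Goldberg & Jerrum, 1995).
- For a family of VC dimension $d'\ge1$, the expected largest deviation between frequencies in $B$ independent trials and probabilities is $O(\sqrt{d'/B})$ (Boucheron et al., 2013, Chapter 13).

A group is bad for $g$ exactly when, for some $j\le k$,

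$$n\beta^2(\hat m_j-m_j)^2>19^{2j}\max\{g_1^{2j},\dots,g_C^{2j},(\beta m_2)^j\}.$$

This is a Boolean formula in $k(C+1)$ polynomial inequalities of degree at most $4k$ in $(g,P_1,\dots,P_n)$. These events, indexed by $g$, therefore have VC dimension $O(C\log(kC))$.

If $B\ge KC\log(kC)$, Markov's inequality shows that with probability at least $0.9$, all their frequencies are at most $1/15+1/3<1/2$. ∎

### A.4 Proof of Corollary 3.1

Let $g$ be the loss vector of model $0$ in either instance of Section A.2. We realize $\tau g$ as the loss vector of a Bayes predictor. Put $a=\max\{\pi_{\max},pR\}$. Then $\pi_cg_c\le a$ for every $c$, and $\langle\pi,g\rangle\ge1/8$.

For $0\le t\le1/(ea)$, let $r_c(t)\in[0,1/e]$ solve $-r_c\log r_c=t\pi_cg_c$. At $t=1/(ea)$,

$$\sum_c-r_c\log r_c\ge\frac1{8ea}>\log C.$$

Since $C\ge3$, a nonnegative vector with sum at most $1$ has entropy at most $\log C$. Hence $\sum_cr_c>1$ at this $t$. By continuity, $\sum_cr_c=1$ at some smaller $t>0$, which we now fix.

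Set $\varepsilon_c=\tau r_c/(t\pi_c)$. This equals $\tau g_c/\log(1/r_c)$ when $g_c>0$, and is zero otherwise. Thus $\varepsilon_c\le\tau g_c\le1$.

Let class $c$ produce the input $\bot$ with probability $\varepsilon_c$, and the input $c$ otherwise. The posterior at $\bot$ is $r$. So the Bayes predictor has class losses $\varepsilon_c\log(1/r_c)=\tau g_c$. This gives the two worst-class losses, and part 3 follows from Theorem 3.2.

In the second instance, predict $(1-1/R)e_1+r/R$ at $\bot$ instead. Class $1$ then has loss at most $-\tau R\log(1-1/R)\le2\tau$. Every other class has loss at most $\tau g_c+\varepsilon_c\log R\le\tau(1+\log R)$. ∎

### A.5 Proof of Theorem 4.1

Write $\omega(R)=\operatorname{arccosh}(2R-1)$, so that $\frac12e^{k\omega(R)}\le t_k(R)\le e^{k\omega(R)}$.

**Part 1.** Choose $R'\in(1,R)$ with $\omega(R)/\omega(R')<1+\eta$, and put $k=\lceil\log(8/p)/\omega(R')\rceil$. Then $p\,t_k(R')\ge4$. Since $C\le1/p$ and $\log(1/p)=O(k)$, Theorem 3.3 applies at $R'$ with

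$$\log(nB)\le k\log\beta+O(k)\le(1+\eta)\log N^*$$

eventually. Select a model with $\Phi\le(R/R')\inf\Phi$. On the event of Theorem 3.3, such a model exists, because either $\inf\Phi>0$ or a minimizer of $W$ has $W=\Phi=0$. Its worst-class loss is at most $R\min W$.

**Part 2.** Choose $R'>R$ with $(1-\eta/3)\,\omega(R)/\omega(R')>1-\eta$, and put $k=\lfloor(1-\eta/3)\log(1/p)/\omega(R')\rfloor$. We check the hypotheses of Theorem 3.2 at $R'$.

- Condition (a) follows from $\pi_{\max}\log(1/p)\to0$.
- Condition (b) follows from $p\,t_k(R')\le p^{\eta/3}$. This also gives $p(R')^k\le1$.
- Since $\log k=o(\log\beta)$, the right side of (d) has logarithm $(1-o(1))k\log\beta$. This eventually exceeds $(1-\eta)\log N^*$.
- Condition (c) holds because $\log(\beta N)=O(k\log\beta)=\beta^{o(1)}$.

So no agnostic learner has ratio $R<R'$. ∎

### A.6 Proof of Theorem 4.2

For $j\le s+2$, the expression defining $\psi$ is $\kappa/j$, which decreases in $j$. For $j\ge s+2$, it is $\frac12-\frac{s+2-2\kappa}{2j}$, which increases and stays below $1/2$. So the minimum is attained and $0<\psi<1/2$. Below, $L$ is a large constant, and the implied constants do not depend on it.

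**Upper bound.** Let $k$ attain the minimum, and put $R=L\beta^\psi$. Eventually $R\le\sqrt\beta$. We have $pR^k=\Theta(L^k\beta^{(k-2-s)_+/2})$, so for large $L$,

$$p\,t_k(R)\ge4,\qquad\frac{\beta^{k-2}}{(pR^k)^2}=O(L^{-2k}\beta^s).$$

With $B=O(\log J)$, Theorem 3.3 needs at most $N$ clients once $L$ and then $\beta$ are large. Taking $B=O(C\log C)$ instead covers arbitrary model classes.

**Lower bound.** Put $R=\beta^\psi/L$ and $k=\lfloor s\rfloor+3$. By the definition of $\psi$,

$$pR^{k-1}=O(L^{-(k-1)}),\qquad pR^k=O(L^{-k}\beta^{(k-2-s)/2}).$$

The first bound and (1) give (b) for large $L$. Since $k-2-s>0$, the second bound eventually holds for $1+pR^k$ as well. The right side of (d) is then $\Omega(L^{2k}\beta^s)$, so (d) holds for large $L$.

Finally, (a) follows from $\pi_{\max}\to0$, and (c) follows from $\psi<1/2$. Theorem 3.2 rules out every ratio below $\beta^\psi/L$. ∎
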